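# Coverage of projection-posterior intervals for a monotone density: a short proof by time change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Ghosal found the limiting coverage of projection-posterior credible intervals for a decreasing density on the unit interval, at an interior point where the derivative is negative. We give a short proof of their theorem. It applies to a Dirichlet histogram prior with $J$ bins and parameters $\alpha_j$ whenever $J\gg n^{1/3}$ and $J\max_j\alpha_j\ll n^{2/3}$, which includes their conditions. At the knots, a posterior draw of the distribution function is exactly a normalized gamma process run on a Poisson clock. Once these two processes are coupled with Brownian motions, the theorem reduces to a pathwise comparison of two maxima. No empirical process theory, rate theorem or argmax theorem is used. As a complement, we deduce from Gaussian isoperimetry that the limiting coverage is at least the credibility level.

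*Keywords:* Monotone density; projection-posterior; credible interval; coverage; gamma process; coupling

## 1. Introduction

We study interval estimation of the value of a decreasing density on $(0,1]$ from $n$ independent observations. The maximum likelihood estimator is the slope of the least concave majorant of the empirical distribution function (Grenander [6]). At an interior point with a negative derivative, it converges at the rate $n^{-1/3}$ to a scaled Chernoff distribution (Prakasa Rao [16]). The scale involves the unknown derivative, which makes the limit awkward to use for confidence intervals.

A Bayesian alternative is to compute an unconstrained posterior and project its draws on the monotone functions, as in Lin and Dunson [13]. Chakraborty and Ghosal obtained the limiting coverage of the resulting quantile intervals for regression [3] and for densities [4]. The limit is free of nuisance parameters, so the intervals can be recalibrated. Our subject is the coverage theorem for densities, Theorem 3.5 of [4]. We do not revisit the contraction and testing results of that paper.

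The proof in [4] treats the sampling and posterior fluctuations in turn, establishing a functional limit theorem and a rate of convergence for each. It uses a Donsker theorem for changing classes, entropy and chaining bounds and the rate theorem for M-estimators, and it ends with a conditional application of the argmax theorem. Wang and Ghosal [20] gave a multivariate version based on min-max formulas, drawing on the method of Han and Zhang [10]. For a bootstrap analog in regression, Groeneboom and Jongbloed [9] used a martingale central limit theorem, with a separate argument for tightness of the argmin.

The present proof rests on two observations. First, the data and the posterior draw can be generated exactly from two independent Lévy processes. Binning, the prior and the fixed sample size then affect only the times at which these processes are read. One coupling lemma handles both sources of randomness, and conditioning on the data amounts to integrating over one factor of a product space. Second, we need only decide which of two one-sided maxima is larger. Concavity of the true distribution function confines both maxima to a compact set, path by path, so no rate of convergence has to be proved first.

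The ingredients have a long history. The gamma representation of Dirichlet laws is classical (Ferguson [5]), and related representations are familiar for the Bayesian bootstrap (Rubin [18], Lo [14]). For the Grenander estimator, Poisson and gamma representations appear in Groeneboom [8] and the work cited there, and Brownian couplings in Groeneboom [7]. Our comparison of maxima is a form of the switch relation of [7]. Invariance principles in a weighted norm go back to Müller [15]. Ruling out ties by isolating one Gaussian coordinate is a standard device, used for instance by Kim and Pollard [11]. What is offered here is their combination into a short proof.

Section 2 describes the procedure and Section 3 states the theorem, which is proved in Section 4. Section 5, on which the proof does not depend, compares coverage with credibility. Two auxiliary lemmas are proved in the appendix.

## 2. Setup, prior and projection-posterior

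Let $D_n=(X_1,\dots,X_n)$ be an i.i.d. sample from a nonincreasing density $g_0$ on $(0,1]$, with distribution function $G_0$. Fix $x_0\in(0,1)$ at which $g_0'(x_0)$ exists and is negative. This forces $g_0(x_0)>0$.

For a deterministic $J=J_n$, put $I_j=((j-1)/J,j/J]$ and consider the prior

$$g=J\sum_{j=1}^J\theta_j\mathbb 1_{I_j},\qquad(\theta_1,\dots,\theta_J)\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_J),$$

where the $\alpha_j>0$ may depend on $n$. With $N_j$ the number of observations in $I_j$, the posterior $\Pi(\cdot\mid D_n)$ is $\mathrm{Dir}(\alpha_1+N_1,\dots,\alpha_J+N_J)$. Writing $\bar\alpha=\max_j\alpha_j$, we assume that

$$J\gg n^{1/3},\qquad J\bar\alpha\ll n^{2/3}.\tag{2.1}$$

As in [4], the projection $g^*$ is obtained by replacing $\theta$ with its nonincreasing least squares fit $\theta^*$, that is, with the slopes of the least concave majorant of its cumulative sums. Let $m=\lceil x_0J\rceil$. The min-max formula for this fit (Robertson et al. [17], Section 1.4) reads

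$$g^*(x_0)=J\theta_m^*=J\min_{0\le i<m}\ \max_{m\le k\le J}\frac{\theta_{i+1}+\dots+\theta_k}{k-i}.\tag{2.2}$$

We write $a_n\ll b_n$ for $a_n/b_n\to0$, $\rightsquigarrow$ for convergence in distribution, $\to_P$ for convergence in probability, and $\Phi$ for the standard normal distribution function. For $w:\mathbb R\to\mathbb R$, let

$$\|w\|=\sup_{s\in\mathbb R}\frac{|w(s)|}{1+|s|}.$$

Brownian motions are standard, two-sided and zero at the origin. The gamma process has independent increments, with law $\mathrm{Gamma}(u,1)$ over an interval of length $u$.

## 3. Main results

Let $a=\sqrt{g_0(x_0)}$, $b=|g_0'(x_0)|/2$ and $C_0=2b(a/b)^{2/3}$. Let $\Delta_w^*$ be the maximizer of $w(t)-t^2$ over $\mathbb R$, taking the largest if there are several. For independent Brownian motions $W_1,W_2$, put

$$F^*(z\mid W_1)=\mathrm P(C_0\Delta^*_{W_1+W_2}\le z\mid W_1),\qquad Z_B=\mathrm P(\Delta^*_{W_1+W_2}\le0\mid W_1).$$

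The posterior quantiles and the equal-tailed credible interval are

$$Q_{n,\gamma}=\inf\{y:\Pi(g^*(x_0)\le y\mid D_n)\ge1-\gamma\},\qquad I_{n,\gamma}=[Q_{n,1-\gamma/2},Q_{n,\gamma/2}].$$

**Theorem 3.1 (Coverage of credible interval).** *Let $g_0$ be a nonincreasing density on $(0,1]$ with $g_0'(x_0)<0$ at $x_0\in(0,1)$, and assume (2.1). Then*

*(a) for every $z\in\mathbb R$,*
$$\Pi\big(n^{1/3}(g^*(x_0)-g_0(x_0))\le z\mid D_n\big)\rightsquigarrow F^*(z\mid W_1);$$

*(b) for every $0\le\gamma<1$,*
$$\mathrm P_0(g_0(x_0)\in I_{n,\gamma})\to\mathrm P(\gamma/2\le Z_B\le1-\gamma/2).$$

**Remark 3.1.** Theorem 3.5 of [4] assumes that $n^{1/3}\ll J\ll n^{2/3}$ and that the $\alpha_j$ are bounded, which implies (2.1). Its other conditions, boundedness of $g_0$ and a lower bound on the $\alpha_j$, are not needed here. Taking expectations in (a) also gives Theorem 3.4(b) of [4].

## 4. Proofs

Throughout, $h=n^{-1/3}$ and $p=G_0(x_0)$. Let $Y_k(y)=\theta_1+\dots+\theta_k-yk/J$ for $0\le k\le J$. By (2.2), $g^*(x_0)\le y$ if and only if some $i<m$ satisfies $Y_k(y)\le Y_i(y)$ for all $k\ge m$. Thus

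$$g^*(x_0)\le y\iff\max_{k\ge m}Y_k(y)\le\max_{k<m}Y_k(y),\tag{4.1}$$

and the same holds with both inequalities strict.

We use two lemmas, neither of which involves the statistical model. The first is Donsker's theorem in the norm $\|\cdot\|$. The second concerns only the limit process.

**Lemma 4.1.** *Let $L$ be the unit Poisson process or the gamma process on $[0,\infty)$, with left-continuous paths. Some probability space carries copies $L_n$ of $L$, processes $B_n$ on $\mathbb R$ and a Brownian motion $W$ such that $\|W\|<\infty$ a.s., $\|B_n-W\|\to_P0$, and*

$$L_n(u)=u+\{L_n(np)-np\}+h^{-1}B_n\big(h^2(u-np)\big),\qquad u\ge0.\tag{4.2}$$

**Lemma 4.2.** *For $z\in\mathbb R$, let*

$$H(t)=W_1(a^2t)+W_2(a^2t)-zt-bt^2,\qquad M_+=\sup_{t\ge0}H(t),\qquad M_-=\sup_{t\le0}H(t).$$

*Then $M_+\ne M_-$ a.s. The variable $\mathrm P(M_+\le M_-\mid W_1)$ has no atoms, and has the same law as $F^*(z\mid W_1)$.*

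**Proof of Theorem 3.1.** *Step 1: an exact representation.* Apply Lemma 4.1 on a space $\Omega_1$ to get a Poisson process $\Lambda$ with $(B_{1n},W_1)$, and on a space $\Omega_2$ to get a gamma process $\Gamma$ with $(B_{2n},W_2)$. We work on the product $\Omega_1\times\Omega_2$ and suppress the dependence of $\Lambda$ and $\Gamma$ on $n$. Let $\tau$ be the $(n+1)$st jump time of $\Lambda$. For $0\le k\le J$, set

$$\beta_k=\alpha_1+\dots+\alpha_k,\qquad\rho_k=\tau G_0(k/J),\qquad\sigma_k=\beta_k+\Lambda(\rho_k),\qquad S=\Gamma(\sigma_J).$$

The first $n$ jump times divided by $\tau$ are uniform order statistics, and $\Lambda(\tau)=n$ by left-continuity. Hence $N_j=\Lambda(\rho_j)-\Lambda(\rho_{j-1})$, $1\le j\le J$, have the joint law of the bin counts. Given $\omega_1\in\Omega_1$, the increments $\Gamma(\sigma_j)-\Gamma(\sigma_{j-1})$ are independent $\mathrm{Gamma}(\alpha_j+N_j,1)$ variables. Therefore

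$$\theta_1+\dots+\theta_k=\Gamma(\sigma_k)/S\tag{4.3}$$

defines a draw from the posterior. The posterior depends on the data only through the counts, so it suffices to prove the theorem for this construction.

The variables $\tau$, $S$ and $\Lambda(np)$ have means $n+1$, $n+\beta_J$ and $np$, and variances $O(n)$. Since $\beta_J\le J\bar\alpha\ll h^{-2}$, Chebyshev's inequality and Lemma 4.1 show that

$$h^2(\tau-n),\quad h^2(S-n),\quad h^2(\Lambda(np)-np),\quad\|B_{1n}-W_1\|,\quad\|B_{2n}-W_2\|\tag{4.4}$$

all tend to zero in probability. Every subsequence thus has a further subsequence along which they tend to zero a.s. In Steps 2 and 3 we argue along such a subsequence, at a fixed outcome for which this convergence holds and $\|W_1\|,\|W_2\|<\infty$. In particular, $\tau/n\to1$ and $S/n\to1$.

*Step 2: expansion.* Rescale the knots to $t_k=(k/J-x_0)/h$. This grid has mesh $1/(Jh)\to0$, its ends tend to $\pm\infty$, and $t_k\ge0$ exactly when $k\ge m$. For functions $f_n$ on the grid and a continuous $f$ on $\mathbb R$, write $f_n\Rightarrow f$ if

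- $f_n-f\to0$ uniformly over the grid points in every bounded set, and
- for some $C$ and all large $n$, $|f_n(t)|\le C(1+|t|)$ on the whole grid.

This convergence respects sums. Moreover,

$$f_n\Rightarrow f\quad\text{implies}\quad B_{in}\circ f_n\Rightarrow W_i\circ f,\qquad i=1,2,\tag{4.5}$$

because $W_i$ is continuous, $|B_{in}(s)-W_i(s)|\le\|B_{in}-W_i\|(1+|s|)$, and $\|B_{in}\|$ is eventually bounded.

Consider the rescaled clocks $u_n(t_k)=h^2(\rho_k-np)$ and $v_n(t_k)=h^2(\sigma_k-np)$. Concavity of $G_0$ gives $|G_0(x)-p|\le|x-x_0|/x_0$ on $[0,1]$, and $G_0'(x_0)=a^2$. Hence, with $t=t_k$,

$$u_n(t)=\frac\tau n\cdot\frac{G_0(x_0+ht)-p}{h}+ph^2(\tau-n)\Rightarrow a^2t.$$

By (4.2) for $\Lambda$, together with (4.4) and (4.5),

$$v_n(t)=u_n(t)+h^2\beta_k+h^2(\Lambda(np)-np)+hB_{1n}(u_n(t))\Rightarrow a^2t.$$

Now fix $z$ and let $y=a^2+hz$. Write $\doteq$ for equality up to an additive term that does not depend on $k$. Applying (4.2) to $\Gamma$ and then to $\Lambda$ gives

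$$h\Gamma(\sigma_k)\doteq h\rho_k+h\beta_k+B_{1n}(u_n(t))+B_{2n}(v_n(t)).$$

Subtract $hSyk/J\doteq h^2Syt$ and use (4.3). The result is

$$hS\,Y_k(y)\doteq r_n(t)-d_n(t),\tag{4.6}$$

where

$$\begin{aligned}
d_n(t)&=h\tau\{p+a^2ht-G_0(x_0+ht)\},\\
r_n(t)&=B_{1n}(u_n(t))+B_{2n}(v_n(t))+h(\beta_k-\beta_m)+\{a^2h^2(\tau-S)-zS/n\}\,t.
\end{aligned}$$

The function $d_n$ is convex on $[t_0,t_J]$ and vanishes at zero. Since $g_0'(x_0)=-2b$ and $h^3\tau\to1$, it converges to $bt^2$ locally uniformly. Once $Jh\ge1$, the prior term in $r_n$ satisfies

$$h|\beta_k-\beta_m|\le h\bar\alpha(Jh|t|+1)\le h^2J\bar\alpha(1+|t|),$$

and $h^2J\bar\alpha\to0$. So (4.4) and (4.5) give

$$r_n(t)\Rightarrow W_1(a^2t)+W_2(a^2t)-zt.$$

Thus $r_n-d_n$ converges locally uniformly to the process $H$ of Lemma 4.2.

*Step 3: the two maxima.* Choose $C$ with $|r_n(t)|\le C(1+|t|)$ for large $n$, and let $K=\max\{1,(4C+2)/b\}$. For large $n$ we have $d_n(\pm K)\ge bK^2/2$, so convexity gives $d_n(t)\ge bK|t|/2$ for $|t|\ge K$. At grid points with $|t|\ge K$, therefore,

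$$r_n(t)-d_n(t)\le(2C-bK/2)|t|\le-1.$$

In the limit, $H(t)\le-1$ for $|t|>K$. On the other hand, $r_n-d_n$ tends to $H(0)=0$ at both $t_{m-1}$ and $t_m$. Hence only $[-K,K]$ matters for the one-sided maxima of $r_n-d_n$ and of $H$. Uniform convergence on this interval yields

$$\max_{k\ge m}(r_n-d_n)(t_k)\to M_+,\qquad\max_{k<m}(r_n-d_n)(t_k)\to M_-.\tag{4.7}$$

*Step 4: conclusion.* By Lemma 4.2, $M_+\neq M_-$ a.s. So (4.1), (4.6) and (4.7) show that the indicators of $\{g^*(x_0)\le y\}$ and $\{g^*(x_0)<y\}$ both converge a.s. to that of $\{M_+\le M_-\}$ along our subsequence. The initial subsequence was arbitrary, so they converge in mean along the full sequence. Integrating over $\Omega_2$ shows that

$$U_n=\Pi(g^*(x_0)\le y\mid D_n)\qquad\text{and}\qquad U_n^-=\Pi(g^*(x_0)<y\mid D_n)$$

both converge in mean to $U=\mathrm P(M_+\le M_-\mid W_1)$. By Lemma 4.2, $U$ has the law of $F^*(z\mid W_1)$. This proves (a).

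For (b), take $z=0$, so that $y=g_0(x_0)$ and $U$ has the law of $Z_B$. The definition of the quantiles gives

$$\{\gamma/2\le U_n<1-\gamma/2\}\subset\{g_0(x_0)\in I_{n,\gamma}\}\subset\{\gamma/2\le U_n,\ U_n^-\le1-\gamma/2\}.$$

Since $U$ has no atoms, the probabilities of both outer events tend to $\mathrm P(\gamma/2\le Z_B\le1-\gamma/2)$. $\square$

## 5. Coverage versus credibility

In [3, 4], the limiting coverage is compared with the credibility level by Monte Carlo computation. The weak inequality between them has a brief proof. We do not address strict inequality.

**Proposition 5.1.** *For $0<\gamma<1$, we have $\mathrm P(\gamma/2\le Z_B\le1-\gamma/2)\ge1-\gamma$.*

**Proof.** Let $\mu$ be the law of Brownian motion on the separable Banach space of continuous $w$ with $w(0)=0$ and $w(t)/t\to0$ as $|t|\to\infty$, normed by $\|\cdot\|$. For $r\ge0$, let $\mathbb H_r$ be the set of absolutely continuous $f$ with $f(0)=0$ and $\int(f')^2\le r^2$. We use two classical facts about a Borel set $E$.

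(i) If $\mu(E)\le1/2$ and $f\in\mathbb H_r$, then $\mu(E-f)\le\Phi(r)$. This is the Gaussian shift inequality (Kuelbs and Li [12]).

(ii) If $\mu(E)\ge1/2$, then every Borel set containing $E+\mathbb H_r$ has measure at least $\Phi(r)$. This is the Gaussian isoperimetric inequality (Borell [2]).

Let $E_0$ be the set of $w$ for which $\sup_{t\ge0}(w(t)-t^2)\le\sup_{t\le0}(w(t)-t^2)$, and put $Z(w)=\mu(E_0-w)$. By Lemma 4.2 with $a=b=1$ and $z=0$, these two suprema are a.s. different for $w=W_1+W_2$. Hence $Z_B=Z(W_1)$ a.s., and time reversal shows that $Z_B$ and $1-Z_B$ have the same law. In particular, $\mu(Z\le1/2)\ge1/2$.

By (i), the set $\{Z\le\Phi(r)\}$ contains $\{Z\le1/2\}+\mathbb H_r$. By (ii), its measure is at least $\Phi(r)$. Choosing $\Phi(r)=1-\gamma/2$ gives $\mathrm P(Z_B>1-\gamma/2)\le\gamma/2$, and symmetry gives $\mathrm P(Z_B<\gamma/2)\le\gamma/2$. $\square$

## Appendix

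We use the following form of Donsker's theorem (Skorokhod [19]), combined with Skorokhod's representation theorem (Billingsley [1]). If Lévy processes $B_n$ on $[0,\infty)$ satisfy $B_n(1)\rightsquigarrow N(0,1)$, then copies of them and a Brownian motion $W$ can be defined on one space so that $\sup_{s\le K}|B_n(s)-W(s)|\to_P0$ for every $K$.

**Proof of Lemma 4.1.** Extend $L$ to $\mathbb R$ with stationary independent increments, and put $B_n(s)=h\{L(s/h^2)-s/h^2\}$. On each half-line, $B_n$ is a centered Lévy process with variance $|s|$, and $B_n(\pm1)\rightsquigarrow N(0,1)$ by the central limit theorem. Apply the quoted result independently on the two half-lines. This gives copies of $B_n$ that converge locally uniformly in probability to a Brownian motion $W$. As $W$ is continuous, we may take the copies to be left-continuous.

For $B=B_n$ or $B=W$, Doob's inequality on dyadic blocks gives

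$$\mathrm E\sup_{s\ge K}\frac{B(s)^2}{s^2}\le\sum_{j\ge0}\frac{4\cdot2^{j+1}K}{(2^jK)^2}=\frac{16}K,$$

and likewise for $s\le-K$. Letting $n\to\infty$ and then $K\to\infty$ shows that $\|B_n-W\|\to_P0$. The same bound shows that $\|W\|<\infty$ a.s.

Finally, $\tilde L_n(v)=v+h^{-1}B_n(h^2v)$ is a copy of the two-sided process $L$. By stationarity of the increments, $L_n(u)=\tilde L_n(u-np)-\tilde L_n(-np)$, $u\ge0$, is a copy of $L$ on $[0,\infty)$. It satisfies (4.2). $\square$

**Proof of Lemma 4.2.** Almost surely, $H$ is continuous and tends to $-\infty$ at both ends. Also $M_->0$ a.s., since Brownian motion exceeds every linear function at times arbitrarily close to zero.

Let $e(t)=\min\{\max(t,0),1\}$, $\xi_i=W_i(a^2)$ and $R_i(t)=W_i(a^2t)-\xi_ie(t)$. Then $\mathrm{Cov}(R_i(t),\xi_i)=0$ for all $t$, so $\xi_1,\xi_2,R_1,R_2$ are independent. Write $H=H_0+(\xi_1+\xi_2)e$. Both $H_0$ and $M_-$ depend only on $(R_1,R_2)$, and hence so does

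$$\kappa=\kappa(R_1,R_2)=\inf_{t>0}\frac{M_--H_0(t)}{e(t)}.$$

The ratio is continuous and tends to $+\infty$ as $t\downarrow0$ and as $t\to\infty$, so $\kappa$ is finite a.s. If $\xi_1+\xi_2>\kappa$, then $H(t)>M_-$ for some $t>0$, and so $M_+>M_-$. If $\xi_1+\xi_2<\kappa$, then $H(t)<M_-$ for all $t\ge0$, and so $M_+<M_-$. The remaining case has probability zero, because $\xi_1+\xi_2$ is normal and independent of $\kappa$. Thus $M_+\ne M_-$ a.s., and

$$\mathrm P(M_+\le M_-\mid W_1)=\psi(R_1,\xi_1),\qquad\psi(w,v)=\mathrm E\,\Phi\Big(\frac{\kappa(w,R_2)-v}{a}\Big).$$

For almost every value $w$ of $R_1$, the function $\psi(w,\cdot)$ is strictly decreasing. Since $\xi_1$ is normal and independent of $R_1$, the variable $\psi(R_1,\xi_1)$ has no atoms.

To identify its law, complete the square. Let $\lambda=(a/b)^{2/3}$ and $t^*=-z/(2b)$, so that $a\sqrt\lambda=b\lambda^2$. The processes

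$$\tilde W_i(s)=\frac{W_i(a^2(t^*+\lambda s))-W_i(a^2t^*)}{a\sqrt\lambda},\qquad i=1,2,$$

are independent Brownian motions, and $\tilde W_1$ generates the same $\sigma$-field as $W_1$. Moreover,

$$H(t^*+\lambda s)=H(t^*)+b\lambda^2\{\tilde W_1(s)+\tilde W_2(s)-s^2\}.$$

Hence $t^*+\lambda\Delta^*_{\tilde W_1+\tilde W_2}$ maximizes $H$. As $M_+\ne M_-$ a.s., this point is nonpositive exactly when $M_+\le M_-$, up to a null set. Since $C_0=2b\lambda$, we conclude that

$$\mathrm P(M_+\le M_-\mid W_1)=\mathrm P(C_0\Delta^*_{\tilde W_1+\tilde W_2}\le z\mid\tilde W_1)=F^*(z\mid\tilde W_1).\qquad\square$$

## References

[1] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. New York: Wiley.

[2] Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

[3] Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* **49** 1011–1028.

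[4] Chakraborty, M. and Ghosal, S. (2022). Rates and coverage for monotone densities using projection-posterior. *Bernoulli* **28** 1093–1119.

[5] Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[6] Grenander, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.* **39** 125–153.

[7] Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II* 539–555. Belmont, CA: Wadsworth.

[8] Groeneboom, P. (2019). Grenander functionals and Cauchy's formula. arXiv:1902.08806.

[9] Groeneboom, P. and Jongbloed, G. (2023). Credible intervals and bootstrap confidence intervals in monotone regression. arXiv:2307.16168.

[10] Han, Q. and Zhang, C.-H. (2020). Limit distribution theory for block estimators in multiple isotonic regression. *Ann. Statist.* **48** 3251–3282.

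[11] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

[12] Kuelbs, J. and Li, W.V. (1998). Some shift inequalities for Gaussian measures. In *High Dimensional Probability*. Progress in Probability **43** 233–243. Basel: Birkhäuser.

[13] Lin, L. and Dunson, D.B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* **101** 303–317.

[14] Lo, A.Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15** 360–375.

[15] Müller, D.W. (1968). Verteilungs-Invarianzprinzipien für das starke Gesetz der großen Zahl. *Z. Wahrsch. Verw. Gebiete* **10** 173–192.

[16] Prakasa Rao, B.L.S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

[17] Robertson, T., Wright, F.T. and Dykstra, R.L. (1988). *Order Restricted Statistical Inference*. Chichester: Wiley.

[18] Rubin, D.B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

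[19] Skorokhod, A.V. (1957). Limit theorems for stochastic processes with independent increments. *Teor. Veroyatnost. i Primenen.* **2** 145–177.

[20] Wang, K. and Ghosal, S. (2023). Bayesian inference for multivariate monotone densities. arXiv:2306.05202.
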